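\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Minimax transformations of normal extremes\\ and the optimality of powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Squaring the maximum of a centered normal sample speeds up its
convergence to the Gumbel law and needs no knowledge of the variance. We ask how
much an arbitrary nondecreasing transformation can achieve when the parameters
are unknown and the Gumbel location and scale are fitted afterwards. If the mean
is known and the variance ranges over a set of positive measure, the minimax
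Kolmogorov error is asymptotic to a constant times $(\log n)^{-3}$, and a power
slightly below $2$ attains it. Among transformations that do not depend on $n$,
the square is asymptotically minimax over all variances. We find the exact
asymptotics for every compact convex parameter set with more than one point,
where the exponent is $3$, $5/2$, $2$ or $3/2$, and for the full normal family,
where it is $1$. Powers are also asymptotically minimax for other parents with
unknown scale, under smoothness and regular variation conditions.

{\bf Keywords.}~~Gumbel approximation; minimax rate; normal extremes; power
transformation.

{\bf MSC:}~~Primary 60G70; 62E20; secondary 62C20; 41A50
\end{quote}

\section{Introduction}\label{sec1}
Let $M_n$ be the largest of $n$ independent observations from the standard
normal distribution function (df) $\Phi$. Write $\Lambda(x)=\exp(-e^{-x})$ for
the Gumbel df, and define $b_n>0$ by $2\pi b_n^2\exp(b_n^2)=n^2$, so that
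$b_n^2\sim2\log n$. By Hall (1979), the best affine normalization brings the df
of $M_n$ to a distance of exact order $1/\log n$ from $\Lambda$. Hall (1980)
then found that for each $t>0$ and suitable constants $c_n>0$ and $d_n$,
\begin{equation}\label{hall}
\lim_{n\to\infty}b_n^{2+2\mathbb{I}\{t=2\}}
\Big(\Prob\big(|M_n|^t\le c_nx+d_n\big)-\Lambda(x)\Big)=\Lambda'(x)k_1(t,x),
\quad x\in\R,
\end{equation}
where $k_1(t,\cdot)$ is a quadratic polynomial. The square thus gains a factor
$\log n$ over every other fixed power.

Zhou and Ling (2016) computed the next term in \eqref{hall} and the
corresponding expansion of the density. For moments see Li and Peng (2016), and
for powered extremes of other parents see Lu and Peng (2019) and Huang et al.\
(2020). Exact rates for $M_n$ in several metrics are given by Lei et al.\
(2025). The work closest to ours concerns the choice of the transformation.
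Wadsworth et al.\ (2010) studied how to tune a Box--Cox index so as to reduce the
penultimate shape parameter. Shekhawat (2014) accelerated convergence by
transformations built from the tail of the parent. For standard normal samples,
Zhu and Xiao reached the rate $(\log n)^{-3}$ by a further monotone
transformation of $M_n^2$.

These results leave a basic question: why should one use powers at all? If the
parent is known, no error is necessary, because $H(M_n)-\log n$ is exactly
Gumbel for
\begin{equation}\label{defH}
H(x)=-\log(-\log\Phi(x)).
\end{equation}
The merit of a power is that it can be applied without knowing the variance.
This matters for block maxima, where one first chooses a measurement scale and
then fits the two Gumbel parameters. We therefore compare powers with all
monotone transformations that use the same information. For a random variable
$Y$ put
\[
\D(Y)=\inf_{c>0,\ d\in\R}\ \sup_{x\in\R}\big|\Prob(Y\le cx+d)-\Lambda(x)\big|.
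\]
Let $\T$ be the class of nondecreasing maps $\R\to[-\infty,\infty)$. For a set
$\Theta\subset\R\times(0,\infty)$ of possible means and standard deviations,
define
\begin{equation}\label{risk}
D_n(T,\Theta)=\sup_{(\mu,\sigma)\in\Theta}\D\big(T(\mu+\sigma M_n)\big),
\qquad R_n(\Theta)=\inf_{T\in\T}D_n(T,\Theta).
\end{equation}
The maps $x_+^t$ belong to $\T$, and $(M_n)_+^t$ differs from $|M_n|^t$ only
with probability $2^{-n}$.

We determine $R_n(\Theta)$ asymptotically, constant included, for all compact
convex $\Theta$ and for the full normal family. We also solve the problem in
which one $T$ must serve for all $n$, when $\Theta$ is compact or the mean is
known. The main new ingredient is a sharp lower bound that holds for all of
$\T$, with no smoothness assumption. As far as we know, earlier lower bounds
concern only prescribed transformations. Our proof averages over the parameter,
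in the spirit of the Hunt--Stein theorem (Lehmann and Romano (2005), Chapter 8).
It also gives an analogue of the theorem of Le Cam (1953) that superefficiency
is confined to null sets.

The theorems are stated in Section \ref{sec2} and proved in Section \ref{sec3}.

\section{Main Results}\label{sec2}
Our constants come from weighted Chebyshev approximation. For a polynomial $P$
let
\[
\|P\|=\inf_{\alpha,\beta\in\R}\ \sup_{z\in\R}\Lambda'(z)\,|P(z)-\alpha-\beta z|,
\]
and set
\begin{equation}\label{kappa}
\kappa_2=\|z^2\|,\qquad
\kappa_3=\min_{y\in\R}\|z^3+3yz^2\|=\|z^3+3z_*z^2\|,
\end{equation}
where $z_*$ is a minimizer. Both constants are positive, since $\|\cdot\|$ is a
norm on the span of $z^2$ and $z^3$.

We begin with an unknown scale, where normality is not needed. Let $F$ be a
continuous df with infinite right endpoint, and let $M_n^F$ be the maximum of
$n$ independent observations from $F$. Put $Q(s)=F^{\leftarrow}(\Lambda(s))$
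and, for large $s$,
\begin{equation}\label{defU}
U(s)=\log Q(s),\qquad t(s)=-\frac{U''(s)}{U'(s)^2},\qquad
\chi(s)=-U'(s)\,t'(s).
\end{equation}

\begin{theorem}\label{th1}
Suppose that, for large $s$, the function $U$ is $C^3$ with $U'>0>U''$. Suppose
also that $U'(s)\to0$ and $U''(s)/U'(s)=O(1/s)$ as $s\to\infty$, and that
$|\chi|$ is regularly varying with negative index. Then, for every measurable
$E\subset(0,\infty)$ of positive Lebesgue measure,
\begin{equation}\label{general}
\inf_{T\in\T}\ \sup_{\sigma\in E}\D\big(T(\sigma M_n^F)\big)
\sim\frac{\kappa_3}{6}\,|\chi(\log n)|,\qquad n\to\infty.
\end{equation}
The power $T(x)=x_+^{t_n}$ with $t_n=t(\log n-z_*)$ attains this asymptotically.
Moreover, for every sequence $T_n\in\T$,
\begin{equation}\label{ae}
\limsup_{n\to\infty}\frac{\D\big(T_n(\sigma M_n^F)\big)}{|\chi(\log n)|}
\ge\frac{\kappa_3}{6}\qquad\text{for almost every }\sigma>0.
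\end{equation}
\end{theorem}

\begin{remark}
Let $F$ have density $Cx^\beta e^{-x^p}$ for large $x$, with $p>0$ and
$\alpha=\beta+1-p\ne0$. The inverse of $U$ is then
$e^{pu}-\alpha u+\mathrm{const}+O(e^{-pu})$, and this expansion may be
differentiated. So the hypotheses hold, with $t(s)=p+(\alpha+o(1))/s$ and
$\chi(s)\sim\alpha/(ps^3)$. Up to scale, this covers the normal and Maxwell
laws, and the gamma and general error laws whose tails are not exactly
exponential.
\end{remark}

For normal samples the answer depends on the shape of $\Theta$. A compact convex
set with more than one point falls under exactly one of the cases (1)--(4) below.

\begin{theorem}\label{th2}
In (1)--(3), let $\Theta$ be a measurable subset of the indicated line, of
positive length. As $n\to\infty$, the following relations hold.
\begin{enumerate}
\item[(1)] For the line $\mu=m$,
\[
R_n(\Theta)\sim\frac{2\kappa_3}{3}\,b_n^{-6}\sim\frac{\kappa_3}{12(\log n)^3}.
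\]
\item[(2)] For the line $\mu=m+a\sigma$ with $a\ne0$, we have
$R_n(\Theta)\sim\frac16|a|\kappa_3\,b_n^{-5}$.
\item[(3)] For the line $\sigma=\sigma_0$, we have
$R_n(\Theta)\sim\frac16\kappa_3\,b_n^{-4}$.
\item[(4)] If $\Theta$ is compact and convex with nonempty interior, then
\[
R_n(\Theta)\sim\frac{W\kappa_2}{4}\,b_n^{-3},\qquad
W=\max\Big\{\frac{|\mu-\mu'|}{\sigma}:(\mu,\sigma),(\mu',\sigma)\in\Theta\Big\}.
\]
\item[(5)] If $\Theta=\R\times(0,\infty)$, then
$R_n(\Theta)\sim\frac12\kappa_2\,b_n^{-2}$.
\end{enumerate}
These values are attained asymptotically by powers $(x-m)_+^{t_n}$ in (1) and
(2), by exponentials $\exp(t_nx/\sigma_0)$ in (3), and by the identity in (5).
The indices $t_n$ are those of Theorem \ref{th1} for the parent $N(0,1)$,
$N(a,1)$ and standard log-normal, respectively.
\end{theorem}

\begin{remark}
In case (1), $t_n=2-(1+o(1))/\log n$. Thus a small shift of the index improves
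\eqref{hall} by one more factor $\log n$, and no monotone transformation can
improve even the resulting constant. Case (5) shows that, when nothing is known
about $\mu$ and $\sigma$, the lower bound of Hall (1979) survives every monotone
transformation.
\end{remark}

The transformations in \eqref{hall} do not depend on $n$. Under this restriction
two candidate normal laws already force a logarithmic rate, and the square
becomes optimal over all variances.

\begin{theorem}\label{th3}
(1) Let $\Theta$ be nonempty and compact, and let $V$ be the maximum of
$|\mu-\mu'|/(\sigma+\sigma')$ over $(\mu,\sigma),(\mu',\sigma')\in\Theta$. Then
\[
\min_{T\in\T}\ \limsup_{n\to\infty}b_n^3D_n(T,\Theta)=\frac{V\kappa_2}{2},
\]
and the minimum is attained by $(x-m)_+^2$ for a suitable $m$.

\noindent(2) Let $\Theta=\{0\}\times E$ with $\emptyset\ne E\subset(0,\infty)$,
and let $\eta=(\inf E/\sup E)^2\in[0,1]$. Then
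\[
\min_{T\in\T}\ \limsup_{n\to\infty}b_n^4D_n(T,\Theta)
=\frac{1-\eta}{1+\eta}\,\kappa_2.
\]
If $\eta=0$, in particular if $E=(0,\infty)$, the minimum is attained by $x_+^2$.

\noindent(3) If $T\in\T$ and $\D(T(M_n))=O(b_n^{-4})$, then
$T(x)=cx^2+O(\log x)$ as $x\to\infty$, for some $c>0$.
\end{theorem}

Finally, we return to transformations that may depend on $n$ and consider small
sets of scales. The next result shows in particular that exceptional values of
$\sigma$ can occur in \eqref{ae}.

\begin{theorem}\label{th4}
Let $E\subset(0,\infty)$ be compact with at least two points, and let
$\Theta=\{0\}\times E$. If $E$ is finite and $\varrho>1$ is the smallest ratio
of consecutive elements, then $R_n(\Theta)=n^{1-\varrho^2+o(1)}$. If $E$ is
infinite, then $\limsup_{n\to\infty}(\log n)^3R_n(\Theta)>0$.
\end{theorem}

\begin{remark}
Monotonicity cannot be dropped. For compact $\Theta$, applying $\Lambda^{-1}$ to
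the fractional part of $Kx$ makes the error tend to zero as $K\to\infty$, but it
destroys the order of the observations. We do not treat approximation by the
three-parameter extreme value family.
\end{remark}

\section{Proofs}\label{sec3}
The proofs rest on three lemmas. Lemma \ref{l1} turns a bound on a logarithmic
derivative into an upper bound for $\D$, and Lemma \ref{l2} supplies the normal
expansions. Lemma \ref{l3} is the general lower bound.

Throughout, $\xi$ has df $\Lambda$. Since
$\Lambda(z)^{1/n}=\Lambda(z+\log n)$, the maximum $M_n^F$ is distributed as
$Q(\log n+\xi)$. For $F=\Phi$ we write $q=H^{-1}$ in place of $Q$. We shall also
use that a nondecreasing map does not increase the Kolmogorov distance between
two laws.

\begin{lemma}\label{l1}
(1) For $h\in\T$, with $\Lambda(-\infty)=0$,
\[
\sup_x\big|\Prob(h(\xi)\le x)-\Lambda(x)\big|
=\sup_z\big|\Lambda(h(z))-\Lambda(z)\big|.
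\]
(2) Let $0<\eps_n\to0$ and $\ell_n=2\log(1/\eps_n)$, and let $P$ be a linear
combination of $z^2$ and $z^3$. Suppose that $h_n\in\T$ is $C^2$ with $h_n'>0$
on $[-\ell_n,\ell_n]$, and that uniformly on this interval
\[
h_n''(z)/h_n'(z)=\eps_n\{P''(z)+o(1)(1+|z|)\}.
\]
Then, uniformly on the same interval,
\begin{equation}\label{exp}
h_n(z)=h_n(0)+h_n'(0)\{z+\eps_nP(z)+o(\eps_n)(1+|z|^3)\}.
\end{equation}
Moreover, $\D(h_n(\xi))\le\eps_n(\|P\|+o(1))$.
\end{lemma}

\noindent\textbf{Proof.} (1) Call the two sides $\delta_1$ and $\delta_2$. We have
\[
\Prob(h(\xi)<h(z))\le\Lambda(z)\le\Prob(h(\xi)\le h(z)).
\]
Both outer terms are within $\delta_1$ of $\Lambda(h(z))$, so
$\delta_2\le\delta_1$. Conversely, $\Lambda(h(\xi))$ is within $\delta_2$ of the
uniform variable $\Lambda(\xi)$, so $\delta_1\le\delta_2$.

(2) One integration gives
$\log(h_n'(z)/h_n'(0))=\eps_n\{P'(z)+o(1)(1+z^2)\}$. Since $\eps_n\ell_n^2\to0$,
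exponentiating and integrating again gives \eqref{exp}. For fixed $\alpha$ and
$\beta$, an increasing affine image $g_n$ of $h_n$ therefore satisfies
\[
g_n(z)=z+\eps_n(P(z)-\alpha-\beta z)+o(\eps_n)(1+|z|^3),\qquad|z|\le\ell_n.
\]
As $\Lambda''$ and $(1+|z|^3)\Lambda'(z)$ are bounded, Taylor's formula yields
\[
\Lambda(g_n(z))-\Lambda(z)
=\eps_n\Lambda'(z)(P(z)-\alpha-\beta z)+o(\eps_n)+O(\eps_n^2\ell_n^6),
\qquad|z|\le\ell_n.
\]
For $z>\ell_n$, monotonicity shows that $\Lambda(z)$ and $\Lambda(g_n(z))$ both
exceed $\Lambda(\ell_n-1)=1-O(\eps_n^2)$. Likewise both are $O(\eps_n^2)$ for
$z<-\ell_n$. Now apply (1) and optimize over $\alpha$ and $\beta$. \qed

\begin{lemma}\label{l2}
Let $\omega=H''/H'$. As $x\to\infty$, we have $H(x)=x^2/2+O(\log x)$,
$H'(x)\sim x$, and
\begin{equation}\label{omega}
\omega(x)=x^{-1}-2x^{-3}+O(x^{-5}),\qquad
\omega'(x)=-x^{-2}+6x^{-4}+O(x^{-6}).
\end{equation}
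Further, $q''/q'^2=-\omega(q)$. Uniformly for $z=O(\log s)$, we have
$q(s+z)\sim\sqrt{2s}$ and $q'(s+z)\sim1/\sqrt{2s}$ as $s\to\infty$. If
$h(z)=T(\mu+\sigma q(s+z))$, then wherever $T$ is $C^2$ with $T'>0$,
\begin{equation}\label{curv}
\frac{h''(z)}{h'(z)}
=q'\Big\{\sigma\frac{T''}{T'}(\mu+\sigma q)-\omega(q)\Big\},
\end{equation}
with $q$ and $q'$ evaluated at $s+z$.
\end{lemma}

\noindent\textbf{Proof.} Write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. The Mills
ratio is
\[
\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xu-u^2/2}\,du=x^{-1}-x^{-3}+3x^{-5}-\cdots.
\]
This asymptotic series may be differentiated termwise, because Watson's lemma
applies to each derivative of the integral. Next,
$H'=(\phi/\bar\Phi)\,G(\bar\Phi)$, where $G(y)=-y/((1-y)\log(1-y))$ is analytic
at $0$ with $G(0)=1$. The function $G(\bar\Phi)-1$ and its derivatives decay
faster than any power of $x$. Hence $H'(x)=x+x^{-1}-2x^{-3}+\cdots$, again with
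termwise differentiation. The assertions about $H$ and $\omega$ follow. The
remaining ones follow from $q'=1/H'(q)$ and the chain rule. \qed

\medskip
We record a special case. If $T(x)=x^2/2$ for $x>0$, then \eqref{omega} and
\eqref{curv} give, for bounded $\mu/\sigma$,
\begin{equation}\label{square}
\frac{h''}{h'}=-\frac{\mu}{\sigma q^3}+O(q^{-4}),
\qquad\text{and}\qquad
\frac{h''}{h'}\sim\frac{2}{q^4}\quad\text{if }\mu=0.
\end{equation}

The next lemma concerns families of nearly Gumbel laws that sweep through all
locations. It says that a monotone transformation can do no better for them than
to add one common quadratic term.

\begin{lemma}\label{l3}
Let $0<\eps_n\to0$ along an infinite set of indices. For $j$ in $\{1\}$ or in
$\{1,2\}$, let $r_j>0$ and $\rho_j\ge0$, and let $P_j$ be a polynomial. For
$v\ge0$, let $Y_{n,j,v}:\R\to\R$ be nondecreasing, and continuous on any given
compact interval once $n$ is large. Assume that, locally uniformly in $(v,z)$,
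\begin{equation}\label{family}
Y_{n,j,v}(z)=v+r_{n,j,v}\{z+\eps_nP_j(z)+o(\eps_n)\},\qquad r_{n,j,v}\to r_j.
\end{equation}
Let $G_n\subset[0,\infty)$ be measurable sets such that the Lebesgue measure of
$[0,L]\setminus G_n$ tends to $0$ for every $L$. If $S_n\in\T$ satisfy
\[
\D\big(S_n(Y_{n,j,v}(\xi))\big)\le\rho_j\eps_n
\qquad\text{for all $j$ and all $v\in G_n$},
\]
then there is an $a\in\R$ such that $\|P_j+ar_jz^2\|\le\rho_j$ for all $j$.
\end{lemma}

\noindent\textbf{Proof.} Consider the functionals
$\Gamma g=\sum_{i=1}^3\gamma_ig(y_i)$, with $y_1<y_2<y_3$, that vanish on affine
functions and satisfy $\sum_i|\gamma_i|/\Lambda'(y_i)=1$. The number $|\Gamma P|$
is the error of best weighted affine approximation to $P$ on $\{y_1,y_2,y_3\}$.
Apply Helly's theorem to the strips
$\{(\alpha,\beta):\Lambda'(y)|P(y)-\alpha-\beta y|\le\rho\}$, $y\in\R$, any two
of which have compact intersection. This gives
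\begin{equation}\label{dual}
\|P\|=\sup_\Gamma|\Gamma P|.
\end{equation}
Fix $L\ge2$. In Steps 1 and 2, all estimates are uniform for
$v\in G_n\cap[0,L+1]$ and for $y,z$ in compact sets.

\smallskip
\underline{Step 1: local form of $S_n$.} By Lemma \ref{l1}(1) and the positivity
of $\Lambda'$, there are $c>0$ and $d$, depending on $(n,j,v)$, such that
\[
S_n(Y_{n,j,v}(z))=d+c\{z+\eps_ne(z)\},\qquad\Lambda'(z)|e(z)|\le\rho_j+o(1).
\]
By \eqref{family} and continuity, the equation $Y_{n,j,v}(z)=v+r_jy$ has a
solution
\[
z=(r_j/r_{n,j,v})\,y-\eps_nP_j(y)+o(\eps_n)=y+o(1).
\]
Substitute it, and absorb the factor $r_j/r_{n,j,v}\to1$ into $c$. We obtain
\begin{equation}\label{local}
\begin{gathered}
S_n(v+r_jy)=d_{j,v}+c_{j,v}r_j\big\{y+\eps_n(e_{j,v}(y)-P_j(y))\big\},\\
\Lambda'(y)|e_{j,v}(y)|\le\rho_j+o(1),
\end{gathered}
\end{equation}
where $c_{j,v}>0$ and the dependence on $n$ is suppressed.

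\smallskip
\underline{Step 2: linearization.} For large $n$ choose $v_0\in G_n\cap[0,1]$
and $v_1\in G_n\cap[L,L+1]$. Replacing $S_n$ by an increasing affine image, we
may assume that $c_{1,v_0}=1$ and $d_{1,v_0}=v_0$. Put
\[
f_n(w)=(S_n(w)-w)/\eps_n.
\]
By \eqref{local} with $j=1$ and $v=v_0$, the functions $f_n$ are eventually
uniformly bounded on every compact set. Evaluating \eqref{local} at $y=0$ and
$y=1$ now shows that $c_{j,v}=1+O(\eps_n)$. Consequently
\begin{equation}\label{linear}
r_j^{-1}f_n(v+r_jy)+P_j(y)=A_{j,v}(y)+e_{j,v}(y)+o(1),
\end{equation}
where $A_{j,v}$ is affine.

\smallskip
\underline{Step 3: averaging.} Let
\[
\bar f_n(w)=\frac1{v_1-v_0}\int_{v_0}^{v_1}f_n(v+w)\,dv.
\]
Apply a fixed $\Gamma$ to \eqref{linear} and average over $v$. The values
$v\notin G_n$ contribute $o(1)$, because $f_n$ is locally bounded. Thus
\begin{equation}\label{avg}
\big|\Gamma\big(r_j^{-1}\bar f_n(r_j\,\cdot)+P_j\big)\big|\le\rho_j+o(1).
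\end{equation}
On a given compact set and for large $n$, the function $\bar f_n$ is absolutely
continuous, and almost everywhere
\[
\bar f_n'(w)=\frac{f_n(v_1+w)-f_n(v_0+w)}{v_1-v_0}.
\]
Use \eqref{linear} with $j=1$ at $v_0$ and at $v_1$. It shows that the numerator
is an affine function plus a remainder, and that on each compact set the
remainder is eventually bounded by a constant independent of $L$. Since
$v_1-v_0\ge L/2$, integration gives
\[
\bar f_n(w)=a_{n,L}w^2+(\text{an affine function})+O(1/L).
\]
The coefficient $a_{n,L}$ is determined by the slopes of $A_{1,v_0}$ and
$A_{1,v_1}$, so it does not depend on the compact set. Inserting this in
\eqref{avg}, we get for every $\Gamma$ and $j$
\[
\limsup_{n}\big|\Gamma(P_j+a_{n,L}r_jz^2)\big|\le\rho_j+C_\Gamma/L,
\]
with $C_\Gamma$ independent of $L$. Since $\Gamma z^2\ne0$, the numbers
$\limsup_n|a_{n,L}|$ are bounded uniformly in $L$. Let $a_L$ be a limit point of
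$a_{n,L}$ as $n\to\infty$, and let $a$ be a limit point of $a_L$ as
$L\to\infty$. Then $|\Gamma(P_j+ar_jz^2)|\le\rho_j$ for all $\Gamma$ and $j$,
and \eqref{dual} finishes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.} Put $s=\log n$,
$\eps_n=|\chi(s)|$ and $h(z)=Q(s+z)_+^{t_n}$. Regular variation gives
$\log(1/\eps_n)=O(\log s)$. The hypotheses also give $\chi(s+y)\sim\chi(s)$ and
$U'(s+y)\sim U'(s)$, uniformly for $y=O(\log s)$. By \eqref{defU}, for
$|z|\le2\log(1/\eps_n)$,
\begin{align*}
\frac{h''(z)}{h'(z)}&=U'(s+z)\{t(s-z_*)-t(s+z)\}\\
&=U'(s+z)\int_{-z_*}^z\frac{\chi(s+y)}{U'(s+y)}\,dy
=\chi(s)(z+z_*)(1+o(1)).
\end{align*}
So Lemma \ref{l1}(2) applies with $P=\pm(z^3+3z_*z^2)/6$, the sign being the
eventual sign of $\chi$. It gives $\D(h(\xi))\le\eps_n(\kappa_3/6+o(1))$. A
change of $\sigma$ only multiplies $(\sigma M_n^F)_+^{t_n}$ by a constant, so the
upper bound in \eqref{general} follows.

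For the lower bound, suppose that along a subsequence some $T_n\in\T$ satisfy
$\D(T_n(\sigma M_n^F))\le\rho\eps_n$ for all $\sigma\in E$. Let $\sigma_0$ be a
Lebesgue density point of $E$, and define
\[
\sigma_{n,v}=\sigma_0(1+t_nU'(s)v)^{1/t_n},\qquad
\psi_n(x)=\frac{\operatorname{sgn}(x)|x/\sigma_0|^{t_n}-h(0)}{h'(0)}.
\]
Put $Y_{n,v}(z)=\psi_n(\sigma_{n,v}Q(s+z))$. Since $h'(0)/h(0)=t_nU'(s)$,
formula \eqref{exp} gives
\[
Y_{n,v}(z)=v+(1+t_nU'(s)v)\{z+\eps_nP(z)+o(\eps_n)\}.
\]
Here $t_nU'(s)=O(1/s)$, so \eqref{family} holds with $r_1=1$. Locally uniformly
in $v$, we have $\partial\sigma_{n,v}/\partial v\sim\sigma_0U'(s)\to0$. By the
choice of $\sigma_0$, the sets $G_n=\{v\ge0:\sigma_{n,v}\in E\}$ therefore meet
the condition of Lemma \ref{l3}. Apply that lemma with
$S_n=T_n\circ\psi_n^{-1}$. It yields $\rho\ge\|P+az^2\|\ge\kappa_3/6$, which
proves \eqref{general}.

Since $F$ is continuous, $\D(T_n(\sigma M_n^F))$ is continuous in $\sigma$. For
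$\rho<\kappa_3/6$ and an integer $N$, the set of those $\sigma$ with
$\D(T_n(\sigma M_n^F))\le\rho\eps_n$ for all $n\ge N$ is thus closed in
$(0,\infty)$. It is a null set by \eqref{general}. The union over $N$ and
rational $\rho$ is again null, and \eqref{ae} follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.} Write $s=\log n$ and
$b=q(s)\sim b_n$.

\smallskip
\underline{Cases (1) and (2).} On the line $\mu=m+a\sigma$ we have
$\mu+\sigma M_n=m+\sigma(a+M_n)$, and the shift $m$ can be absorbed into $T$. We
apply Theorem \ref{th1} to the parent $N(a,1)$, for which $U=\log(a+q)$. By
Lemma \ref{l2}, $U'\sim q^{-2}$ and
\[
t=1+(a+q)\omega(q)\to2,\qquad
\chi=-\frac{q'^2}{a+q}\{\omega(q)+(a+q)\omega'(q)\}.
\]
Hence $U''/U'=-tU'=O(1/s)$. By \eqref{omega}, $\chi\sim aq^{-5}$ if $a\ne0$, and
$\chi\sim-4q^{-6}$ if $a=0$. All hypotheses hold, and both claims follow. For
$a=0$ we also see that $t=2-2q^{-2}+O(q^{-4})$.

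\smallskip
\underline{Case (3).} The map $x\mapsto e^{x/\sigma_0}$ turns $\mu+\sigma_0M_n$
into $e^{\mu/\sigma_0}e^{M_n}$. So Theorem \ref{th1} can be applied to the
standard log-normal parent, for which $U=q$. Here $t=\omega(q)>0$,
$U''/U'=O(1/s)$ and $\chi=-q'^2\omega'(q)\sim q^{-4}$.

\smallskip
\underline{Case (4).} Let $m(\sigma)$ be the midpoint of the section of $\Theta$
at level $\sigma$. As $\Theta$ is a planar compact convex set, $m$ is continuous
on a compact interval. Extend it to a bounded continuous function on $\R$, and
fix $x_0>\sup|m|$. Choose $T_n\in\T$ constant on $(-\infty,x_0]$, with $T_n'>0$
and
\[
\frac{T_n''(x)}{T_n'(x)}=\frac1{x-m(x/b)},\qquad x>x_0.
\]
Let $(\mu_n,\sigma_n)\in\Theta$ converge to $(\mu,\sigma)$, and put
$h_n(z)=T_n(\mu_n+\sigma_nq(s+z))$. For $z=O(\log s)$ we have
$(\mu_n+\sigma_nq(s+z))/b\to\sigma$, so \eqref{curv} gives
\[
\frac{h_n''(z)}{h_n'(z)}=b^{-3}\Big\{\frac{m(\sigma)-\mu}{\sigma}+o(1)\Big\}.
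\]
Since $|m(\sigma)-\mu|/\sigma\le W/2$, Lemma \ref{l1}(2) and the compactness of
$\Theta$ show that $D_n(T_n,\Theta)\le b^{-3}(W\kappa_2/4+o(1))$.

Conversely, suppose that $D_n(T_n,\Theta)\le\rho b^{-3}$ along a subsequence,
for some $T_n\in\T$. Let $(\mu_1,\sigma_0)$ and $(\mu_2,\sigma_0)$ be interior
points of $\Theta$. With $\psi(x)=x|x|/2$, define
\[
\sigma_{n,j,v}=\frac{(\sigma_0^2b^2+2v)^{1/2}-\mu_j}{b},\qquad
Y_{n,j,v}(z)=\psi\big(\mu_j+\sigma_{n,j,v}\,q(s+z)\big)-\frac{\sigma_0^2b^2}{2}.
\]
Then $Y_{n,j,v}(0)=v$. Locally uniformly in $v$, we have
$\sigma_{n,j,v}\to\sigma_0$ and $Y_{n,j,v}'(0)\to\sigma_0^2$. In particular
$(\mu_j,\sigma_{n,j,v})\in\Theta$ for bounded $v$ and large $n$. By
\eqref{square} and \eqref{exp}, relation \eqref{family} holds with
$\eps_n=b^{-3}$, $r_1=r_2=\sigma_0^2$ and $P_j=-\mu_jz^2/(2\sigma_0)$.
Lemma \ref{l3} and the triangle inequality give
\[
2\rho\ge\|P_1-P_2\|=\frac{\kappa_2|\mu_1-\mu_2|}{2\sigma_0}.
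\]
A pair attaining $W$ can be approximated by such interior pairs, by contracting
it towards an interior point. Hence $\rho\ge W\kappa_2/4$.

\smallskip
\underline{Case (5).} For the identity, \eqref{curv} gives $h''/h'\sim-b^{-2}$
for all $\mu$ and $\sigma$. Lemma \ref{l1}(2) with $P=-z^2/2$ gives the upper
bound. For the lower bound, fix $0<r_1<r_2$ and put
\[
Y_{n,j,v}(z)=v+r_j\,\frac{q(s+z)-b}{q'(s)}.
\]
Each $Y_{n,j,v}(\xi)$ is distributed as $\mu+\sigma M_n$ for some
$(\mu,\sigma)$, and \eqref{family} holds with $\eps_n=b^{-2}$ and $P_j=-z^2/2$.
If $R_n(\Theta)<\rho b^{-2}$ along a subsequence, Lemma \ref{l3} gives an $a$
with $\kappa_2|ar_j-1/2|\le\rho$ for $j=1,2$. Eliminating $a$, we find
\[
\rho\ge\frac{\kappa_2}{2}\cdot\frac{r_2-r_1}{r_2+r_1}.
\]
Now let $r_1/r_2\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.} \underline{Upper bounds.} In (1),
the intervals $[\mu-V\sigma,\mu+V\sigma]$, $(\mu,\sigma)\in\Theta$, intersect
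pairwise. So they have a common point $m$. Apply \eqref{square}, with $\mu-m$ in
place of $\mu$, and Lemma \ref{l1}(2) along convergent sequences of parameters.
For $T(x)=(x-m)_+^2$ this gives $\limsup b_n^3D_n(T,\Theta)\le V\kappa_2/2$.

In (2), the error of the square does not depend on $\sigma$. By \eqref{square}
and Lemma \ref{l1}(2), it is at most $b_n^{-4}(\kappa_2+o(1))$. This settles the
case $\eta=0$. If $\eta>0$, put $\tau=2(\inf E)^2/(1+\eta)$, and let
$T(x)=x^2/2+\tau\log x$ for $x>0$ and $T(x)=-\infty$ otherwise. Then
$T''/T'=x^{-1}-2\tau x^{-3}+O(x^{-5})$, so \eqref{curv} gives, uniformly in
$\sigma\in E$,
\[
h''/h'=q^{-4}\{2(1-\tau/\sigma^2)+o(1)\}.
\]
Since $|1-\tau/\sigma^2|\le(1-\eta)/(1+\eta)$ on $E$, Lemma \ref{l1}(2) gives
the required bound.

\smallskip
\underline{Lower bounds.} Fix $T\in\T$. For real $s$, put
\[
\delta(s;\mu,\sigma)=\D\big(T(\mu+\sigma q(s+\xi))\big).
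\]
This function is $1$-Lipschitz in $s$, because $\Lambda'\le1$. Every large $s$
lies within $e^{-s}$ of some $\log n$. So if
$\limsup b_n^pD_n(T,\Theta)<\rho$ for some $p>0$, then
\begin{equation}\label{reals}
\delta(s;\mu,\sigma)\le\rho\,q(s)^{-p}
\qquad\text{for all $(\mu,\sigma)\in\Theta$ and all large real $s$.}
\end{equation}
Take $(\mu_j,\sigma_j)\in\Theta$, $j=1,2$. For large integers $k$ and $v\ge0$,
define $s_{k,j,v}$ and $Y_{k,j,v}$ by
\[
\mu_j+\sigma_jq(s_{k,j,v})=(k^2+2v)^{1/2},\qquad
Y_{k,j,v}(z)=\psi\big(\mu_j+\sigma_jq(s_{k,j,v}+z)\big)-k^2/2,
\]
where again $\psi(x)=x|x|/2$. Then $Y_{k,j,v}(0)=v$. Locally uniformly in $v$,
we have $q(s_{k,j,v})\sim k/\sigma_j$ and $Y_{k,j,v}'(0)\to r_j=\sigma_j^2$. By
\eqref{reals}, the distance bound in Lemma \ref{l3} holds with
$S_k(w)=T(\psi^{-1}(w+k^2/2))$, $\eps_k=k^{-p}$, $G_k=[0,\infty)$ and any
$\rho_j>\rho\sigma_j^p$.

For (1), take $p=3$. By \eqref{square} and \eqref{exp}, relation \eqref{family}
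holds with $P_j=-\mu_j\sigma_j^2z^2/2$. Lemma \ref{l3} gives an $a$ with
$\kappa_2\sigma_j^2|a-\mu_j/2|\le\rho_j$ for $j=1,2$. Eliminate $a$ and let
$\rho_j\downarrow\rho\sigma_j^3$. The result is
\[
\rho\ge\frac{\kappa_2}{2}\cdot\frac{|\mu_1-\mu_2|}{\sigma_1+\sigma_2}.
\]
For (2), take $p=4$. Now $\mu_j=0$ and $P_j=\sigma_j^4z^2$, so that
$\kappa_2\sigma_j^2|\sigma_j^2+a|\le\rho_j$. In the same way,
\[
\rho\ge\kappa_2\,\frac{|\sigma_1^2-\sigma_2^2|}{\sigma_1^2+\sigma_2^2}.
\]
Taking the supremum over pairs proves (1) and (2).

\smallskip
\underline{Part (3).} By \eqref{reals}, $\delta(k;0,1)=O(k^{-2})$ for integers
$k$. Put $\Delta_k=T(q(k+1))-T(q(k))$. Lemma \ref{l1}(1), used at $z=-1,0,1$,
shows that $0<\Delta_k<\infty$ for large $k$ and that
$\Delta_k/\Delta_{k-1}=1+O(k^{-2})$. Hence $\Delta_k=2c+O(1/k)$ for some $c>0$,
and $T(q(k))=2ck+O(\log k)$. By monotonicity and Lemma \ref{l2},
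\[
T(x)=2cH(x)+O(\log H(x))=cx^2+O(\log x).
\]
This completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th4}.} Write $s=\log n$. We first bound
the risk from below for two scales with ratio $\lambda\in(1,\lambda_0]$. They
may be taken to be $1$ and $\lambda$. The positive constants $c$ and $C$ below
depend only on $\lambda_0$. Put $g(z)=H(\lambda q(s+z))-s$, so that $g(z)\ge z$.
By Lemma \ref{l2}, uniformly for $|z|\le1$,
\[
g'(z)\sim\lambda^2,\qquad
\frac{g''(z)}{g'(z)}=\frac{q'}{q}\int_q^{\lambda q}(x\omega(x))'\,dx
\ge c(\lambda-1)s^{-2}.
\]
It follows that
\begin{equation}\label{ratio}
\frac{g(1)-g(0)}{g(0)-g(-1)}\ge1+c(\lambda-1)s^{-2}.
\end{equation}
Suppose that some $T\in\T$ has error less than $\delta$ at both scales, and that
$\zeta=\delta e^{g(1)}$ is smaller than a suitable constant. Put
$h(y)=T(q(s+y))$, so that $T(\lambda q(s+z))=h(g(z))$. On $[-2,g(1)+1]$ we have
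$\Lambda'\ge ce^{-g(1)}$. By Lemma \ref{l1}(1), an increasing affine image of
$h$ is therefore within $C\zeta$ of the identity on $[-1,g(1)]$. For the same
reason, an increasing affine image of $h\circ g$ is within $C\zeta$ of the
identity on $[-1,1]$. Computing the ratio of the two increments of $h\circ g$ in
both ways, we see that the left side of \eqref{ratio} is $1+O(\zeta)$. Hence
$\zeta\ge c(\lambda-1)s^{-2}$, and this is also true if $\zeta$ is not small.
We conclude that, for large $n$,
\begin{equation}\label{two}
R_n(\{0\}\times\{1,\lambda\})\ge c(\lambda-1)s^{-2}e^{-g(1)}.
\end{equation}
Since $H'(x)\sim x$, we have $g(1)=1+(\lambda^2-1)s(1+o(1))$, uniformly in
$\lambda$.

If $E$ is infinite, it contains pairs with ratios $\lambda_i\downarrow1$. Choose
$n_i$ with $(\lambda_i-1)\log n_i\to1$. Then \eqref{two} gives
$R_{n_i}(\Theta)\ge c(\log n_i)^{-3}$ for large $i$.

If $E=\{\sigma_1<\dots<\sigma_K\}$, then \eqref{two} with $\lambda=\varrho$
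gives $R_n(\Theta)\ge n^{1-\varrho^2+o(1)}$. For the reverse inequality, put
$x_j=\sigma_jq(s-\log(\varrho^2s))$ and $x_{K+1}=\infty$. Let $T$ be continuous,
constant on $(-\infty,x_1]$, and equal to $H(x/\sigma_j)$ plus a constant on
each $[x_j,x_{j+1})$. Then $T(\sigma_jM_n)$ agrees with a shifted Gumbel
variable unless $\sigma_jM_n\notin[x_j,x_{j+1})$. The probability of this event
is at most
\[
n^{-\varrho^2}+n\bar\Phi(x_{j+1}/\sigma_j)\le n^{1-\varrho^2+o(1)},
\]
because $x_{j+1}/\sigma_j\ge\varrho\sqrt{2s}\,(1+o(1))$. The theorem is proved.
\qed

\end{document}
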